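\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype,booktabs,array}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Order Barriers for Smooth DAG Constraints:\\
Completion Envelopes, Order Doubling,\\
and the Exact Number of Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

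\begin{abstract}
A smooth acyclicity constraint vanishes on every DAG, which limits how fast it
can grow when a cycle appears. \citet{wu2026support} proved that if $q$ edges
are needed to close a cycle, a vector residual responds at order at least $q$
and a nonnegative scalar at order at least $2q$. Their residual that attains
the vector bound everywhere has one output for each directed cycle. We show
that the two orders are separated by the number of outputs, and we determine
that number. On $d\ge3$ nodes the scalar barrier needs no sign assumption and
holds as a pointwise inequality: on compact sets, every $C^{2d}$ exact scalar
is bounded by a multiple of NOTEARS. Doubling also occurs for vector
residuals. For each fixed $q$, a residual with fewer than $c_qd^2$ outputs has
order at least $2q$ in some direction with completion number $q$. Our main
result is that, for every $d\ge9$, exactly $(d-1)^2$ outputs are necessary and
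sufficient to attain the vector barrier at all DAGs and along all weighted
paths. The previous bounds were $\binom d2$ and more than $(d-1)!$. An optimal
residual consists of $(d-1)^2$ determinants of size $d$. The lower bound rests
on a construction of tournaments whose cyclic triangles form a basis of the
cycle space. The formula fails at $d=4$, where the answer is $8$.
\end{abstract}

\section{Introduction}

Continuous structure learning expresses acyclicity through equations. An
estimator solves
\begin{equation}
\min_V\ \mathcal L(V;X)+\lambda\mathcal R(V)
\quad\text{subject to}\quad H(V)=0,
\label{eq:problem}
\end{equation}
where the smooth map $H$ has $n$ real outputs and vanishes precisely when the
$d\times d$ matrix $V$ is supported on a DAG. The usual choices have $n=1$.
Examples are the NOTEARS function
\begin{equation}
h_{\exp}(V)=\tr\exp(V\circ V)-d
\end{equation}
of \citet{zheng2018dags} and the log-determinant of \citet{bello2022dagma}.
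Close to a DAG, an optimizer notices a new cycle only through the growth of
$H$. We ask how fast this growth can be with $n$ outputs.

\citet{wu2026support} found the limit imposed by exactness. The Taylor jets of
$H$ at a DAG lie in the ideal generated by the minimal sets of edges that
complete a cycle. If the smallest such set has $q$ edges, then $H$ vanishes to
order $q$, and to order $2q$ when it is a nonnegative scalar. They attribute
the factor of two to nonnegativity. To attain order $q$ everywhere they list
the products along all simple cycles, which takes more than $(d-1)!$ outputs.
They also show that at least $\binom d2$ outputs are needed.

We replace this dichotomy by a law in the number of outputs, in three parts.
\begin{itemize}
\item \emph{One output.} Let $\mu(V)$ be the largest absolute product along a
simple cycle. On compact sets every $C^d$ exact residual is $O(\mu)$. For
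$d\ge3$, every $C^{2d}$ exact scalar is $O(\mu^2)$, whatever its sign. Both
differentiability orders are optimal, and the scalar jets span exactly the
integral closure of the squared completion ideal
(Sections~\ref{sec:envelope} and~\ref{sec:scalar}).
\item \emph{Few outputs.} The barrier $2q$ extends to signed vector residuals
in their worst direction. It applies for $q=1$ when $n<\binom d2$, and for
every fixed $q$ when $n<c_qd^2$ (Section~\ref{sec:doubling}).
\item \emph{The exact threshold.} A residual with $(d-1)^2$ outputs, evaluated
in $O(d^5)$ arithmetic operations, is comparable to $\mu$ on every bounded set.
For $d\ge9$, every $C^4$ exact residual with fewer outputs misses the optimal
order on some path (Sections~\ref{sec:construction} and~\ref{sec:lower}).
Theorem~\ref{thm:main} records this main result.
\end{itemize}

Gradient degeneracy of particular constraints was studied by
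\citet{wei2020fears} and \citet{wu2026smooth}. \citet{rey2026nonnegative}
avoid it by allowing only nonnegative weights, whereas our weights are signed.
The upper bound applies two established ideas, reductions of ideals
\citep{northcott1954} and hitting sets for polynomials
\citep{heintz1980,mulmuley2017}. These do not supply a matching lower bound,
because real equations can be fewer than a complex dimension count predicts.
Proposition~\ref{prop:four} shows that this does happen for acyclicity.
Appendix~\ref{app:prior} lists what is borrowed and what is added.

\section{Setup and Scope}

Fix $d\ge2$ and let $E$ be the set of ordered pairs of distinct nodes. We
identify zero-diagonal matrices with $\mathcal Z=\R^E$ and write
$\mathcal D\subset\mathcal Z$ for those with acyclic support. For
$S\subseteq E$ put $V^S=\prod_{e\in S}V_e$. With $\mathcal C_d$ the set of
simple directed cycles, the \emph{envelope} is
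\begin{equation}
\mu(V)=\max_{C\in\mathcal C_d}|V^C|.
\end{equation}
It vanishes exactly on $\mathcal D$. We write $f\asymp g$ when each of the two
nonnegative functions is at most a constant multiple of the other. Constants
may depend on $d$, on the residual, and on the region considered.

\begin{definition}[Exactness]
A continuous map $H:\Omega\to\R^n$ on an open set $\Omega\subseteq\mathcal Z$
is \emph{exact} if $H^{-1}(0)=\mathcal D\cap\Omega$. An \emph{exact scalar} is
the case $n=1$, with no condition on the sign.
\end{definition}

The following local notions are those of \citet{wu2026support}. Let
$W\in\mathcal D\cap\Omega$ and let $F$ be a set of edges absent from $W$. A
\emph{completion} is a set $C\subseteq F$ for which $\supp W\cup C$ is cyclic.
We always assume that one exists. The inclusion-minimal completions form the
family $\mathcal C_{\min}$. Their smallest size is the \emph{completion number}
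$q=q_W(F)$, and their largest size is the \emph{width} $r\le d$. For
$x\in\R^F$ put
\[
H_F(x)=H(W+x),\qquad
I=\langle x^C:C\in\mathcal C_{\min}\rangle,\qquad
\nu(x)=\max_{C\in\mathcal C_{\min}}|x^C|.
\]
A \emph{weighted path} is $W_a(t)=W+(c_et^{a_e})_{e\in F}$ for $t\downarrow0$,
where the $a_e$ are positive integers and the $c_e$ are nonzero reals. Its
\emph{completion cost} is $\tau=\min_{C\in\mathcal C_{\min}}\sum_{e\in C}a_e$.
On a straight ray all $a_e$ equal one, so $\tau=q$.

Each simple cycle of $\supp W\cup F$ meets $F$ in a completion. Conversely,
each minimal completion is the intersection of $F$ with such a cycle.
Consequently
\begin{equation}
\mu(W'+x)\asymp\nu(x),\qquad \mu(W_a(t))\asymp t^\tau,
\label{eq:compare}
\end{equation}
where the first relation is uniform over small $x$ and over $W'$ near $W$ with
the same support as $W$.

\begin{definition}[Sharpness]
An exact map is \emph{sharp} if $\norm{H(W_a(t))}\asymp t^\tau$ on every
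weighted path from every DAG in its domain. Let $s(d)$ be the least number of
outputs of a sharp exact $C^4$ map on $\mathcal Z$.
\end{definition}

In this notation, \citet[Section~4 and Theorem~A.1]{wu2026support} give
\begin{equation}
\binom d2\le s(d)\le|\mathcal C_d|=\sum_{k=2}^d\binom dk(k-1)!.
\label{eq:old}
\end{equation}

\section{The Completion Envelope}
\label{sec:envelope}

The weighted barriers of \citet{wu2026support} treat one path at a time and
require $\tau$ or $2\tau$ derivatives, a number that grows with the exponents
$a_e$. Finite differences give one inequality for all paths at a fixed
regularity. The proof uses the anchored decomposition of a multivariate
function \citep{kuo2010}. Write $\partial^C=\prod_{e\in C}\partial_e$.

\begin{lemma}[Face differences]
\label{lem:faces}
Let $m=|F|$ and let $G$ be a real function defined near the box
$Q=[-\rho,\rho]^F$. Suppose $G(x)=0$ whenever $\supp x$ contains no member of
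$\mathcal C_{\min}$. Then the following hold on $Q$, with maxima over
$C\in\mathcal C_{\min}$.
\begin{enumerate}
\item[(a)] If $G$ is $C^r$, then
$|G(x)|\le3^m\bigl(\max_C\sup_Q|\partial^CG|\bigr)\,\nu(x)$.
\item[(b)] If $G$ is $C^{2r}$ and nonnegative, then
$G(x)\le6^m\bigl(\max_C\sup_Q|\partial^C\partial^CG|\bigr)\,\nu(x)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_e$ be the operator that substitutes $x_e=0$, and let $D_e=1-Z_e$. These
operators commute. Writing $Z_S$ and $D_S$ for their products over $S$, we have
\begin{equation}
G=\sum_{S\subseteq F}D_SZ_{F\setminus S}G.
\label{eq:anchored}
\end{equation}
The term indexed by $S$ evaluates $G$ only at points supported in $S$. It
therefore vanishes unless $S$ contains some $C\in\mathcal C_{\min}$. In that
case it is a signed sum of at most $2^{|S|}$ values $D_CG(y)$, where $y\in Q$
agrees with $x$ on $C$. Integrating once in each coordinate of $C$ gives
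$|D_CG(y)|\le|x^C|\sup_Q|\partial^CG|$. Since $\sum_S2^{|S|}=3^m$, part~(a)
follows.

For (b), average over signs:
$\bar G(x)=2^{-m}\sum_{\epsilon\in\{\pm1\}^F}G(\epsilon\circ x)$.
Nonnegativity gives $G\le2^m\bar G$. The function $\bar G$ satisfies the same
vanishing hypothesis and derivative bounds as $G$, and it is even in each
coordinate. An even $C^2$ function of one variable satisfies
\[
f(u)-f(0)=\frac{u^2}{2}\int_{-1}^1(1-|v|)f''(vu)\,dv.
\]
Applying this in each coordinate of $C$ gives
$|D_C\bar G(y)|\le|x^C|^2\sup_Q|\partial^C\partial^CG|$. Now use
Eq.~\eqref{eq:anchored} for $\bar G$.
\end{proof}

\begin{theorem}[Vector envelope]
\label{thm:vector}
Let $H$ be exact. If $H_F$ is $C^r$, then $\norm{H_F(x)}=O(\nu(x))$ near zero,
and hence $H(W_a(t))=O(t^\tau)$ for every choice of exponents. If $H$ is $C^d$,
then $\norm H=O(\mu)$ on every compact subset of $\Omega$.
\end{theorem}

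\begin{proof}
The first claim is Lemma~\ref{lem:faces}(a) for each component. By compactness
the second claim is local. It is immediate near a point where $\mu>0$. Near
$W\in\mathcal D$, let $F$ consist of all absent edges and apply the lemma to
$x\mapsto H(W'+x)$. The constants are uniform in $W'$, and
Eq.~\eqref{eq:compare} converts $\nu$ into $\mu$.
\end{proof}

\section{Scalar Representations of Arbitrary Sign}
\label{sec:scalar}

On two nodes the signed scalar $V_{12}V_{21}$ is exact and sharp, as
\citet{wu2026support} note. No such example exists on more nodes.

\begin{theorem}[Scalar envelope]
\label{thm:scalar}
Let $d\ge3$ and let $h$ be an exact scalar. Then $h\ge0$ or $h\le0$ in a
neighborhood of each DAG in $\Omega$. If $h_F$ is $C^{2r}$, then
$|h_F(x)|=O(\nu(x)^2)$ near zero, and hence $h(W_a(t))=O(t^{2\tau})$ for every
choice of exponents. If $h$ is $C^{2d}$, then on every compact subset of
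$\Omega$,
\begin{equation}
|h|=O(\mu^2)\qquad\text{and}\qquad |h|=O(h_{\exp}).
\end{equation}
\end{theorem}

\begin{proof}
The set $\mathcal D$ is a union of $d!$ linear subspaces, one for each ordering
of the nodes. Each has codimension $\binom d2\ge2$. Removing them from an open
ball leaves a connected set, since any two remaining points are joined by
segments to a generic third point. For a ball inside $\Omega$, the function $h$
has no zero on this set, so its sign there is constant.

Apply Lemma~\ref{lem:faces}(b) to $h$ or $-h$, and argue as in
Theorem~\ref{thm:vector}. Finally, all terms in the series for $h_{\exp}$ are
nonnegative, and a $k$-cycle $C$ contributes $(V^C)^2/(k-1)!$. Thus
$h_{\exp}\ge\mu^2/(d-1)!$.
\end{proof}

In particular, the $2q$ barrier of \citet[Theorem~5.2]{wu2026support} holds for
$d\ge3$ without its nonnegativity hypothesis.

\begin{remark}[Regularity]
Neither $C^d$ nor $C^{2d}$ can be lowered by one. In the vector
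$(V^C)_{C\in\mathcal C_d}$, or in the sum $\sum_C(V^C)^2$, multiply the terms
with $|C|=d$ by $\norm V^{-1/2}$ and extend them by zero at the origin. By
homogeneity the resulting exact maps are $C^{d-1}$ and $C^{2d-1}$. On a
Hamiltonian cycle with all weights $t$, they exceed $\mu$ and $\mu^2$ by a
factor of order $t^{-1/2}$.
\end{remark}

The envelope identifies the scalar jets completely. The integral closure
$\overline{I^2}$ is spanned by the monomials $x^\alpha$ with $\alpha$ in the
polyhedron
\[
\mathcal P=2\operatorname{conv}\{\mathbf 1_C:C\in\mathcal C_{\min}\}
+\R^F_{\ge0}
\]
\citep[Section~1.4]{huneke2006}. Thus $x^\alpha\in\overline{I^2}$ when the edge
capacities $\alpha$ admit a fractional packing of two completions.

\begin{corollary}[Scalar jet ideal]
\label{cor:jets}
Let $d\ge3$ and $k\ge2r$. As $h$ ranges over the $C^k$ exact scalars on
$\mathcal Z$, the order-$k$ Taylor polynomials of $h_F$ at zero span exactly
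the polynomials of degree at most $k$ in $\overline{I^2}$.
\end{corollary}

The proof is in Appendix~\ref{app:jets}.

\section{Order Doubling for Vector Representations}
\label{sec:doubling}

A vector residual can have order $q$ in most directions. With too few outputs,
however, it has a direction in which it is as flat as a scalar.

\begin{theorem}[Vector doubling barrier]
\label{thm:doubling}
Let $H$ be an exact $C^{2q}$ map with $n$ outputs on a neighborhood of zero.
Suppose that
\begin{equation}
q=1\ \text{ and }\ n<\binom d2,
\qquad\text{or}\qquad
q\ge2\ \text{ and }\ (q+1)2^{q-2}\,n<\Bigl\lfloor\frac d{2q}\Bigr\rfloor^2 .
\end{equation}
Then there are a DAG $W$ and a direction $U$ supported on absent edges such
that $q_W(\supp U)=q$ and $H(W+tU)=O(|t|^{2q})$.
\end{theorem}

\begin{proof}
For $q=1$, let $W$ be a Hamiltonian path with small weights and let $F$ contain
the $\binom d2$ backward edges. Each of them is a completion. Take a nonzero
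$U$ in the kernel of $DH_F(0)$.

For $q\ge2$, put $k=\lfloor d/(2q)\rfloor$ and $N=k^2$. Choose disjoint node
sets $S_i,S_i'$ of size $k$, with $i$ taken modulo $q$. Let $W$ have small
nonzero weights on all edges from $S_i'$ to $S_{i+1}$. Let $F$ be the union of
the $q$ blocks $S_i\times S_i'$, and write $x=(x_1,\ldots,x_q)$ with
$x_i\in\R^N$. The minimal completions are the sets with one edge from each
block. Hence $H_F$ vanishes when some $x_i$ is zero, and every Taylor monomial
has positive degree in every block.

Consider a Taylor monomial of degree $j<2q$, and let $O$ be the set of blocks
in which its degree is odd. Then $j\ge2q-|O|$ and $j\equiv|O|\pmod2$. So $O$ is
nonempty, and for a given $O$ there are $\lceil|O|/2\rceil$ possible values of
$j$. Group the Taylor polynomial of order $2q-1$ into the corresponding pieces
$P_{j,O}$. The number of pieces is
\[
\sum_{O\subseteq[q]}\lceil|O|/2\rceil=(q+1)2^{q-2}.
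\]

We find a common zero of all pieces on $(S^{N-1})^q$ by the Borsuk--Ulam
argument for products of spheres \citep{fadell1988}. Each coordinate of
$P_{j,O}$ is odd in $x_i$ for $i\in O$ and even in the other blocks. It is
therefore a section of a line bundle over $(\R\mathrm P^{N-1})^q$ whose first
Stiefel--Whitney class is
\[
\sum_{i\in O}w_i\in
H^*\bigl((\R\mathrm P^{N-1})^q;\F\bigr)
=\F[w_1,\ldots,w_q]/(w_1^N,\ldots,w_q^N).
\]
The direct sum of these bundles has rank $(q+1)2^{q-2}n<N$. Its top class is a
product of fewer than $N$ nonzero linear forms. Such a product is nonzero in
the polynomial ring, and the relations begin only in degree $N$. The top class
is thus nonzero, so every section of the sum has a zero \citep{milnor1974}.

Let $U=(u_1,\ldots,u_q)$ be a common zero with every $u_i$ a unit vector. Its
support has completion number $q$. All Taylor terms of degree below $2q$ vanish
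on the ray $tU$, so $H(W+tU)=O(|t|^{2q})$.
\end{proof}

The exponent $2q$ cannot be raised, because $h_{\exp}(W+tU)\ge c|t|^{2q}$ on
every ray with completion number $q$. \citet[Theorem~A.1]{wu2026support} obtain
the weaker conclusion $o(|t|^q)$, under a milder restriction on $n$.

\section{A Sharp Residual from Determinants}
\label{sec:construction}

A determinant sums over all cycles at polynomial cost, but its terms can
cancel. We show that $(d-1)^2$ randomly reweighted determinants never cancel
simultaneously near $\mathcal D$. For $A=(A_1,\ldots,A_n)\in\mathcal Z^n$
define
\begin{equation}
H_A(V)=\bigl(\det(\Id-A_k\circ V)-1\bigr)_{k=1}^n .
\end{equation}

\begin{theorem}[Determinantal residual]
\label{thm:det}
Let $d\ge3$ and $n=(d-1)^2$. For almost every $A$ there is
$\varepsilon\in(0,1]$ such that
\begin{equation}
\norm{H_A(V)}\asymp\mu(V)\qquad\text{on }\{V:\mu(V)\le\varepsilon\}.
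\label{eq:det}
\end{equation}
If the entries of $A$ are independent and uniform on $\{1,\ldots,B\}$, the same
holds with probability at least $1-2nd^{n+1}/B$. For any such $A$, let $\sigma$
apply $v\mapsto\varepsilon v/(1+v^2)$ to each entry. Then
$H^\star=H_A\circ\sigma$ is real analytic and exact on $\mathcal Z$, and
$\norm{H^\star}\asymp\mu$ on every bounded set. In particular, $H^\star$ is
sharp.
\end{theorem}

\begin{proof}
Let $\mathcal U$ be the family of nonempty unions of node-disjoint simple
cycles, and let $c(L)$ count the cycles in $L\in\mathcal U$. The Leibniz formula
gives
\[
\det(\Id-A_k\circ V)-1=\ell_{A_k}\bigl((V^L)_{L\in\mathcal U}\bigr),
\qquad
\ell_M(y)=\sum_{L\in\mathcal U}(-1)^{c(L)}M^Ly_L .
\]
When $\mu(V)\le1$ we have $\max_L|V^L|=\mu(V)$. This proves the upper bound in
Eq.~\eqref{eq:det}.

Let $X$ be the Zariski closure of the image of $(\mathbb C^*)^E$ under
$V\mapsto[V^L]_{L\in\mathcal U}$ in complex projective space. It is
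irreducible. By continuity it contains $[V^L]$ for every real
$V\notin\mathcal D$. Conjugating $V$ by an invertible diagonal matrix changes no
$V^L$, and it can make $V_{12}=\cdots=V_{1d}=1$. Hence
$\dim X\le d(d-1)-(d-1)=n$.

Let $C^+$ and $C^-$ be the two directed triangles on $\{1,2,3\}$, and put
\[
Y=X\cap\{y_{C^+}y_{C^-}=0\}.
\]
The all-ones point lies in $X\setminus Y$, so $\dim Y\le n-1$.
Lemma~\ref{lem:hit} shows that the forms $\ell_{A_1},\ldots,\ell_{A_n}$ have no
common zero on $Y$, for almost every $A$ and with the stated probability. Fix
such an $A$.

Suppose the lower bound in Eq.~\eqref{eq:det} fails for every $\varepsilon$.
Then there is a sequence of matrices $V\notin\mathcal D$ with $\mu(V)\to0$ and
$H_A(V)/\mu(V)\to0$. Along a subsequence, $(V^L/\mu(V))_L$ converges to a vector
$y$ of maximum norm one. We have $[y]\in X$ and $\ell_{A_k}(y)=0$ for all $k$.
The six edges of $C^+$ and $C^-$ also form three two-cycles, so
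\[
|V^{C^+}V^{C^-}|=|V_{12}V_{21}|\,|V_{13}V_{31}|\,|V_{23}V_{32}|\le\mu(V)^3 .
\]
Dividing by $\mu(V)^2$ gives $y_{C^+}y_{C^-}=0$. Thus $[y]\in Y$, a
contradiction.

Finally, $\mu(\sigma(V))\le\varepsilon$ for every $V$. If all entries of $V$
are at most $R$ in absolute value, then
$(\varepsilon/(1+R^2))^d\mu(V)\le\mu(\sigma(V))\le\mu(V)$. The claims about
$H^\star$ follow from Eqs.~\eqref{eq:det} and~\eqref{eq:compare}.
\end{proof}

Evaluating $H_A$ takes $O(d^5)$ arithmetic operations, and entries with
$O(d^2\log d)$ bits suffice. The proof does not compute $\varepsilon$. This can
be avoided at the price of one output: $(H_A,h_{\exp})$ is exact on
$\mathcal Z$ and comparable to $\mu$ on bounded sets.

\begin{corollary}[Error bounds]
\label{cor:error}
Let $d\ge3$. On bounded sets,
$\dist(V,\mathcal D)=O(\norm{H^\star(V)}^{1/d})$. Near zero, no $C^d$ exact
residual admits an exponent above $1/d$, and no $C^{2d}$ exact scalar admits
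one above $1/(2d)$.
\end{corollary}

\begin{proof}
If $\mu(V)\le1$, the entries larger than $\mu(V)^{1/d}$ in absolute value
contain no cycle. Deleting the other entries gives the first claim. A
Hamiltonian cycle with all weights $t$ has distance $t$ from $\mathcal D$ and
envelope $t^d$. Theorems~\ref{thm:vector} and~\ref{thm:scalar} give the other
two.
\end{proof}

\section{From Tournaments to the Exact Number of Outputs}
\label{sec:lower}

We can now close the gap in Eq.~\eqref{eq:old}.

\begin{theorem}[Exact output count]
\label{thm:main}
For $d=2$, $d=3$, and every $d\ge9$,
\begin{equation}
s(d)=(d-1)^2 .
\end{equation}
For $d\ge9$, every exact $C^4$ map near zero with fewer outputs satisfies
$H(W_a(t))=O(t^{\tau+1})$ on some weighted path from the empty graph. In the
remaining cases, $s(4)=8$, and $(d-1)^2-2\le s(d)\le(d-1)^2$ for $5\le d\le8$.
\end{theorem}

For the lower bound we need many cycles that are simultaneously cheapest and
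whose products can be prescribed freely, signs included. Call a tournament
\emph{independent} if the edge-incidence vectors of all its cyclic triangles
are linearly independent over $\F$.

\begin{proposition}[Tournament obstruction]
\label{prop:obstruction}
Suppose an independent tournament $T$ on $d$ nodes has $p$ cyclic triangles.
Let $H$ be exact and $C^4$ near zero, with $n<\binom d2+p$ outputs. Then
$H(W_a(t))=O(t^{\tau+1})$ on some weighted path with $W=0$ and $F=E$.
\end{proposition}

\begin{proof}
Let $\mathcal B$ consist of all $\binom d2$ two-cycles and the $p$ cyclic
triangles of $T$. Each two-cycle contains an edge outside $T$ that lies in no
other member of $\mathcal B$. The $\mathcal B\times E$ incidence matrix
therefore has full row rank over $\F$, and hence over $\mathbb Q$ and $\R$.

Put $a^0_e=1$ for $e\in T$ and $a^0_e=2$ otherwise. The members of $\mathcal B$
have $a^0$-weight three, and every other simple cycle has weight at least four.
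Since $H$ vanishes on acyclic coordinate subspaces, its Taylor monomials have
cyclic support \citep[Theorem~3.3]{wu2026support}. Thus
\begin{equation}
H(V)=\sum_{C\in\mathcal B}g_CV^C+P(V)+O(\norm V^4),\qquad g_C\in\R^n,
\label{eq:cubic}
\end{equation}
where every monomial of the polynomial $P$ has $a^0$-weight at least four.

Because $n<|\mathcal B|$, there is a nonzero $z\in\R^{\mathcal B}$ with
$\sum_Cz_Cg_C=0$. Let $S=\supp z$. Choose $c\in(\R\setminus\{0\})^E$ with
$c^C=z_C$ for all $C\in S$. This is possible because the signs of the $c_e$
solve a linear system over $\F$, the numbers $\log|c_e|$ solve one over $\R$,
and both systems have full row rank. Full rank over $\mathbb Q$ also gives
$b\in\mathbb Z^E$ with
\[
\sum_{e\in C}b_e=0\quad(C\in S),\qquad
\sum_{e\in C}b_e\ge1\quad(C\in\mathcal B\setminus S).
\]

Let $\beta=\norm b_\infty$, take an integer $K>4\beta$, and put $a=Ka^0+b$.
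Then $a\ge(K-\beta)a^0$. So $a$ is positive, and any monomial of $a^0$-weight
at least four has $a$-weight at least $4(K-\beta)\ge3K+1$. The cycles in $S$
have $a$-weight $3K$, and the other members of $\mathcal B$ have weight at
least $3K+1$. Hence $\tau=3K$. On the path $V_e=c_et^{a_e}$ the remainder in
Eq.~\eqref{eq:cubic} is $O(t^{4(K-\beta)})$. Therefore
\[
H(W_a(t))=t^{3K}\sum_{C\in S}z_Cg_C+O(t^{3K+1})=O(t^{\tau+1}).
\qedhere
\]
\end{proof}

The cycle space of the complete graph has dimension $\binom{d-1}2$, so
$p\le\binom{d-1}2$. Equality means that the cyclic triangles form a hypertree
over $\F$, in the sense of \citet{kalai1983}. We are not free to select the
triangles: all cyclic triangles of $T$ enter Eq.~\eqref{eq:cubic} at the same
order. Equality can nevertheless be reached.

\begin{theorem}[Basis tournaments]
\label{thm:tournament}
Let $d\ge3$. An independent tournament on $d$ nodes with $\binom{d-1}2$ cyclic
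triangles exists if and only if $d=3$ or $d\ge9$. For every $d\ge4$ there is
one with $\binom{d-1}2-2$ cyclic triangles.
\end{theorem}

Appendix~\ref{app:tournament} gives the construction and proof. The first
dimension excluded by this theorem is a true exception to the formula for
$s(d)$.

\begin{proposition}[Four nodes]
\label{prop:four}
For $d=4$ there is a polynomial map with eight outputs whose norm is comparable
to $\mu$ on all of $\mathcal Z$.
\end{proposition}

\begin{proof}
Orient the four faces of a tetrahedron coherently. Let $t_1,\ldots,t_4$ be the
products along them, and let $\bar t_i$ be the products along their reversals.
Faces $i$ and $j$ traverse their common edge in opposite directions. Hence
\begin{equation}
t_it_j=p_{ij}c_{ij},\qquad \bar t_i\bar t_j=p_{ij}\bar c_{ij},
\label{eq:tetra}
\end{equation}
where $p_{ij}$ is the two-cycle product on the common edge, $c_{ij}$ is the
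product along the remaining four-cycle, and $\bar c_{ij}$ belongs to the
reversal of that cycle. As $i<j$ vary, the $p_{ij}$ list all six two-cycles and
the $c_{ij}$ list all six directed four-cycles. Define
\[
H=\Bigl(\sum_it_i,\ \sum_i\bar t_i,\ (p_{ij}-c_{ij})_{i<j}\Bigr).
\]
Suppose these eight linear forms vanish at a real vector in $\R^{\mathcal C_4}$
that satisfies Eq.~\eqref{eq:tetra}. Then
\[
0=\Bigl(\sum_it_i\Bigr)^2=\sum_it_i^2+2\sum_{i<j}c_{ij}^2,
\]
so all $t_i$, $c_{ij}$, and $p_{ij}$ vanish. It follows that
$0=(\sum_i\bar t_i)^2=\sum_i\bar t_i^2$, and the vector is zero. The real
solutions of Eq.~\eqref{eq:tetra} form a closed cone. Compactness of its unit
sphere gives $\norm H\asymp\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d=2$ use $V_{12}V_{21}$. For $d\ge3$, Theorem~\ref{thm:det} gives
$s(d)\le(d-1)^2$. Since $\binom d2+\binom{d-1}2=(d-1)^2$,
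Proposition~\ref{prop:obstruction} and Theorem~\ref{thm:tournament} give the
stated lower bounds for $d\ne4$. For $d=4$, the tournament
$1\to2\to3\to4\to1$, $1\to3$, $2\to4$ has exactly two cyclic triangles and is
independent. Hence $s(4)\ge8$, and Proposition~\ref{prop:four} gives equality.
\end{proof}

\section{Implications}

The response of the constraint in Eq.~\eqref{eq:problem} is governed by its
number of outputs. With one output, no sufficiently smooth formula exceeds
NOTEARS by more than a constant factor on a compact set. With fewer than
$\binom d2$ outputs, some single-edge completion direction is still invisible
to first order. With $(d-1)^2$ outputs, a residual of polynomial cost matches
the full list of cycle products up to constants. For $d\ge9$ no smaller
residual does so.

These are statements about orders of vanishing. We have not bounded the
comparison constants as $d$ grows, and we make no claim about the iteration
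count or statistical accuracy of an algorithm that uses $H^\star$. The
multipliers $A_k$ are drawn at random. We also leave undetermined the values
$s(5),\ldots,s(8)$, and the least number of outputs that avoids doubling
without being sharp.

\appendix
\paragraph{Appendix guide.}
Section~\ref{app:proofs} supplies the two deferred algebraic arguments.
Section~\ref{app:tournament} builds the tournaments, and
Section~\ref{app:prior} compares the results with earlier work.

\section{Proofs of the Algebraic Results}
\label{app:proofs}

\subsection{The scalar jet ideal}
\label{app:jets}

\begin{proof}[Proof of Corollary~\ref{cor:jets}]
Suppose $|\alpha|\le k$ and $\alpha\notin\mathcal P$. Separation gives
$a\in\R^F_{\ge0}$ with $\langle a,\alpha\rangle<2\tau$, where
$\tau=\min_C\sum_{e\in C}a_e$. After a small perturbation, all $a_e$ are
positive. Form the mixed forward difference of $h_F$ at zero, of order
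$\alpha_e$ and step $t^{a_e}$ in coordinate $e$. Since $h_F$ is $C^k$, it equals
$t^{\langle a,\alpha\rangle}(\partial^\alpha h_F(0)+o(1))$. It is also a fixed
linear combination of values of $h_F$ at points with $|x_e|\le kt^{a_e}$. These
values are $O(t^{2\tau})$ by Theorem~\ref{thm:scalar}. Hence
$\partial^\alpha h_F(0)=0$.

Conversely, let $\alpha\ge2\sum_C\lambda_C\mathbf 1_C$ for a probability vector
$\lambda$ on $\mathcal C_{\min}$. For each $C$ choose a simple cycle
$\widetilde C\subseteq\supp W\cup C$. The monomial
$g(V)=V^\alpha\prod_{e\in\supp W}V_e^2$ has exponent at least
$2\sum_C\lambda_C\mathbf 1_{\widetilde C}$. Therefore
\[
|g(V)|\le(1+\norm V^2)^{\deg g}\mu(V)^2\le\tfrac12f(V),
\qquad
f(V)=2(d-1)!\,(1+\norm V^2)^{\deg g}h_{\exp}(V).
\]
Both $f+g$ and $f-g$ are analytic, nonnegative, and exact. Their difference
restricts to a nonzero multiple of $x^\alpha$.
\end{proof}

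\subsection{Random multipliers}

Keep the notation of the proof of Theorem~\ref{thm:det}. The degree of a
variety is the sum of the degrees of its irreducible components. We use two
standard facts. The B\'ezout inequality states that
$\deg(Z\cap\{f=0\})\le\deg Z\cdot\deg f$ \citep{heintz1983}. A nonzero
polynomial of degree at most $d$ vanishes at a uniform point of
$\{1,\ldots,B\}^E$ with probability at most $d/B$ \citep{schwartz1980}.

\begin{lemma}[Avoiding the limit variety]
\label{lem:hit}
The forms $\ell_{A_1},\ldots,\ell_{A_n}$ have no common zero on $Y$ for almost
every real $A$. For entries uniform on $\{1,\ldots,B\}$, this holds with
probability at least $1-2nd^{n+1}/B$.
\end{lemma}

\begin{proof}
We first bound the degree. A general linear space of codimension $\dim X$ meets
$X$ in $\deg X$ points, all in the image of $(\mathbb C^*)^E$. Its pullback is
defined by $\dim X$ polynomials of degree at most $d$. The pullback thus has at
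most $d^{\dim X}$ irreducible components, and it has at least one for each of
the points. Hence $\deg X\le d^n$ and $\deg Y\le2d^n$.

Put $Y_0=Y$ and $Y_k=Y_{k-1}\cap\{\ell_{A_k}=0\}$. Given
$A_1,\ldots,A_{k-1}$, the variety $Y_{k-1}$ has at most $2d^n$ components.
Choose a point $[y]$ on each. The polynomial $M\mapsto\ell_M(y)$ has degree at
most $d$. It is nonzero because the monomials $M^L$ are distinct. So
$\ell_{A_k}$ is nonzero at all the chosen points for almost every $A_k$, and on
the grid with probability at least $1-2d^{n+1}/B$. In that event $Y_k$ is empty
or has smaller dimension than $Y_{k-1}$. Since $\dim Y\le n-1$, success in all
$n$ steps makes $Y_n$ empty.
\end{proof}

\section{Construction of Basis Tournaments}
\label{app:tournament}

Let $T$ be a tournament on $k$ nodes. A labeling $\eta$ of the unordered pairs
by elements of $\F$ is \emph{closed} if it sums to zero on every cyclic
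triangle. The \emph{cuts} $\eta(i,j)=\phi_i+\phi_j$ are closed and form a space
of dimension $k-1$. Let $Z(T)$ be the space of closed labelings modulo cuts. By
rank--nullity, the cyclic triangles of $T$ have rank
\begin{equation}
\binom{k-1}2-\dim Z(T).
\label{eq:rank}
\end{equation}
We need an independent tournament with $Z(T)=0$. We build one with
$\dim Z(T)=2$ and then remove the two dimensions by adding two nodes.

\subsection{An alternating core}

For $\ell\ge4$ define $T_\ell$ on $\{1,\ldots,\ell\}$ as follows. For $j<k$,
direct the edge as $k\to j$ if
\[
k\text{ is odd and }k-j\ge3,\qquad\text{or}\qquad k\text{ is even and }k-j\le2,
\]
and as $j\to k$ otherwise. The out-neighbors of a node $k$ are then the members
of $\{1,\ldots,\ell\}$ in the following list:
\begin{equation}
\begin{array}{ll}
k\text{ even:}& k-2,\ k-1,\ k+1,\ \text{and all even nodes}\ge k+4;\\
k\text{ odd:}& \text{all nodes}\le k-3,\ \ k+2,\ \text{and all even nodes}\ge k+3.
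\end{array}
\label{eq:out}
\end{equation}

\begin{lemma}[Core]
\label{lem:core}
The tournament $T_\ell$ is independent and has $\binom{\ell-1}2-2$ cyclic
triangles. Each class in $Z(T_\ell)$ has a unique representative of the form
\begin{equation}
\eta(j,j+1)=0,\qquad \eta(j,j+2)=x_j,\qquad
\eta(j,k)=x_{j+1}\quad(k\ge j+3),
\label{eq:labels}
\end{equation}
where $x_1,x_2\in\F$ are arbitrary and $x_{j+2}=x_j+x_{j+1}$. In particular,
$x_3=x_1+x_2$, $x_4=x_1$, and $x_5=x_2$.
\end{lemma}

\begin{proof}
Consider the cyclic triangles whose largest node $k$ is even. They have the
form $k\to i\to j\to k$ with $i\in\{k-1,k-2\}$ and $j\le k-3$. For $i=k-1$, the
edge $i\to j$ is present exactly when $j\le k-4$. For $i=k-2$, it is present
exactly when $j\in\{k-3,k-4\}$. If $k$ is odd, all of these edges are reversed
and the same triples result. The cyclic triangles are therefore
\[
\{j,k-1,k\}\ \ (k\ge j+4),\qquad \{j,j+1,j+3\},\qquad \{j,j+2,j+4\}.
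\]
Their number is $\binom{\ell-3}2+(\ell-3)+(\ell-4)=\binom{\ell-1}2-2$.

Adding a unique cut makes $\eta(j,j+1)=0$ for all $j$. Put $x_j=\eta(j,j+2)$.
The first family of triangles says that $\eta(j,k)$ takes one value $y_j$ for
all $k\ge j+3$. The second says $y_j=x_{j+1}$, and the third says
$y_j=x_j+x_{j+2}$. The solutions are those in Eq.~\eqref{eq:labels}, so
$\dim Z(T_\ell)=2$. By Eq.~\eqref{eq:rank}, the rank of the triangles equals
their number.
\end{proof}

\subsection{Adding a node}

Extend $T$ to $T'$ by a node $v$ whose set of out-neighbors is $P$. The new
cyclic triangles are $v\to i\to j\to v$, one for each edge $i\to j$ of $T$ with
$i\in P$ and $j\notin P$. These edges form an undirected graph on the nodes of
$T$, which we call the \emph{link} of $v$.

\begin{lemma}[Extension]
\label{lem:extend}
Suppose $T$ is independent and the link of $v$ is connected. Restriction
identifies $Z(T')$ with the classes in $Z(T)$ that sum to zero on every cycle of
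the link. The tournament $T'$ is independent if the link is a tree. It is also
independent if the link has exactly one cycle and some class in $Z(T)$ has a
nonzero sum on that cycle.
\end{lemma}

\begin{proof}
A closed labeling $\eta$ of $T$ extends to $T'$ exactly when the equations
\begin{equation}
\eta(v,i)+\eta(v,j)=\eta(i,j)\qquad(ij\text{ in the link})
\label{eq:link}
\end{equation}
can be solved for the values $\eta(v,\cdot)$. This happens if and only if $\eta$
sums to zero on every cycle of the link. By connectivity, the solution is unique
up to the cut at $v$. This proves the first claim.

If $T$ has $k$ nodes, Eq.~\eqref{eq:rank} shows that the rank increases by
$k-1+\dim Z(T)-\dim Z(T')$. In the two stated cases this is $k-1$ and $k$,
respectively, which is the number of new triangles.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tournament}}

The last sentence of the theorem is part of Lemma~\ref{lem:core}. For $d=3$
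take a cyclic triangle. A tournament has at most $(d^3-d)/24$ cyclic triangles
for odd $d$ and at most $(d^3-4d)/24$ for even $d$ \citep{kendall1940}. For
$d=4,\ldots,8$ these bounds are $2,5,8,14,20$, while $\binom{d-1}2$ equals
$3,6,10,15,21$. This excludes those five values.

For $d\ge12$, start from $T_\ell$ with $\ell=d-2$ and add the two nodes in the
upper part of Table~\ref{tab:links}. For $d=9,10,11$, start from $T_7$ and add
the first two, three, or four nodes in the lower part. Each link is read
directly from Eq.~\eqref{eq:out} and the preceding rows.

\begin{table}[ht]
\centering
\small
\caption{Nodes added to the core, in order. All old nodes outside $P$ point to
the new node. The last column gives the unique cycle of the link, if any.}
\label{tab:links}
\begin{tabular}{llp{0.21\textwidth}p{0.36\textwidth}l}
\toprule
Core & Node & Out-neighbors $P$ & Edges of the link & Cycle\\
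\midrule
$T_\ell$, $\ell\ge10$ & $v$ & $2,6,7$, and the even nodes $\ge8$
 & $2\to1,3$;\ \ $6\to4,5$;\ \ $7\to1,3,4,9$;\ \ the path $8,9,\ldots,\ell$
 & $(1,2,3,7)$\\
 & $w$ & $2,4,6$, and the even nodes $\ge10$
 & $2\to1,3,8$;\ \ $4\to3,5,8,v$;\ \ $6\to5,7$;\ \ $10\to8$;\ \ the path
   $9,10,\ldots,\ell$
 & $(2,3,4,8)$\\
\midrule
$T_7$ & $v$ & $2,4,7$
 & $2\to1,3,6$;\ \ $4\to3,5$;\ \ $7\to1,3$ & $(1,2,3,7)$\\
 & $w$ & $2,3,5,6$
 & $2\to1$;\ \ $3\to v$;\ \ $5\to1,7,v$;\ \ $6\to4,7,v$ & $(5,7,6,v)$\\
 & $v'$ & $6,7$
 & $6\to4,5,v$;\ \ $7\to1,2,3,4,w$ & none\\
 & $w'$ & $2,4,5,6,v,w,v'$
 & $2\to1,3$;\ \ $4\to3$;\ \ $5\to1,7$;\ \ $6\to7$;\ \ $v\to7$;\ \ $w\to3$;\ \
   $v'\to7$ & none\\
\bottomrule
\end{tabular}
\end{table}

Every link in the table is connected and spans the old nodes. The links of $v'$
and $w'$ are trees. Each of the other links has as many edges as nodes, so it
contains only the listed cycle. It remains to sum the labeling of
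Eq.~\eqref{eq:labels} over these cycles.

In both constructions the cycle $(1,2,3,7)$ of $v$ has sum
\[
\eta(3,7)+\eta(1,7)=x_4+x_2=x_1+x_2 .
\]
By Lemma~\ref{lem:extend}, adding $v$ preserves independence and imposes
$x_1=x_2$. In the upper construction, the cycle $(2,3,4,8)$ of $w$ has sum
\[
\eta(4,8)+\eta(2,8)=x_5+x_3=x_1 .
\]
In the lower construction, sum Eq.~\eqref{eq:link} along the path $5,4,3,2,6$
in the link of $v$. This gives $\eta(v,5)+\eta(v,6)=\eta(2,6)=x_3$. The cycle
$(5,7,6,v)$ of $w$ therefore has sum
\[
\eta(5,7)+x_3=x_5+x_3=x_1 .
\]
In either case the sum is nonzero on the remaining class $x_1=x_2=1$. Adding $w$
thus preserves independence and makes $Z$ zero. The tree links of $v'$ and $w'$
preserve both properties. By Eq.~\eqref{eq:rank}, the resulting tournament has
exactly $\binom{d-1}2$ cyclic triangles. \qed

\medskip
The counts can be checked separately. A tournament with out-degrees $o_i$ has
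$\binom d3-\sum_i\binom{o_i}2$ cyclic triangles. For $d=9$ the out-degrees are
$(5,3,3,4,4,4,5,4,4)$, which gives $84-56=28=\binom82$. For $d=12$ they are
$(7,5,6,6,7,4,7,4,8,2,6,4)$, which gives $220-165=55=\binom{11}2$.

\section{Relation to Prior Work}
\label{app:prior}

Table~\ref{tab:prior} separates the results and methods that we use from the
conclusions that we add.

\begin{table}[ht]
\centering
\small
\caption{Earlier results and the additions made in this paper.}
\label{tab:prior}
\begin{tabular}{p{0.2\textwidth}p{0.34\textwidth}p{0.36\textwidth}}
\toprule
Work & Known & Added here\\
\midrule
\citet{wu2026support}, Sections 3--5
& Jets lie in $I$. The weighted barriers $\tau$ and $2\tau$ hold under $C^\tau$
and $C^{2\tau}$ regularity, the second for nonnegative scalars. For nonnegative
$C^\infty$ scalars, the inclusion in Corollary~\ref{cor:jets} can also be
deduced from that barrier.
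& The bounds are pointwise, at optimal fixed regularity, and need no sign
assumption. The span of the scalar jets is determined. Doubling extends to
vector residuals.\\
\addlinespace
\citet{wu2026support}, Theorem A.1
& A kernel argument, and an output count within one for each fixed channel
family. Appending $h_{\exp}$ restores global exactness.
& One residual is sharp on all paths, and its size is optimal for $d\ge9$.\\
\addlinespace
\citet{northcott1954,bivia2003}
& Generic combinations of generators give local reductions. For monomial
ideals, their minimal number is read from compact faces of the Newton
polyhedron.
& The combinations are determinants. A face that is a simplex with independent
signs gives a lower bound for all real $C^4$ maps.\\
\addlinespace
\citet{heintz1980,mulmuley2017,forbes2013}
& Hitting sets give few, efficiently computable equations for null cones,
including those of quivers.
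& The method is applied to the limit variety $Y$, which yields the order of
vanishing and the count $(d-1)^2$.\\
\addlinespace
\citet{wang2016}
& Dimension counts bound the number of measurements in phase retrieval. Real
problems can need fewer.
& For acyclicity, the dimension count is optimal when $d\ge9$ and is not
optimal when $d=4$.\\
\addlinespace
\citet{kalai1983}
& Hypertrees as triangle bases of the cycle space.
& A hypertree over $\F$ can be the full set of cyclic triangles of a tournament
on $d\ge3$ nodes exactly when $d=3$ or $d\ge9$.\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
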